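\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}

\title{On the Transferability Condition in Adversarial Inverse Reinforcement Learning: A Short Proof from a Single Row}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In their study of reward transfer, Zhang, Zhou and Zhou consider an $n\times n$ transition matrix $\mathfrak{P}$ with independent flat Dirichlet rows. Their main theorem says that $\mathfrak{P}-I$ has one zero singular value and that, with high probability, all the others lie within $n^{-1/4+\epsilon}$ of $1$. Their proof rests on the local Mar\v{c}enko--Pastur law. We prove the full statement in half a page and \textbf{use no result from random matrix theory}. The only probabilistic estimate is a one-line exponential moment bound for a single row, which we test against the coordinate vectors and the other rows. Testing it against the eigenvectors generated by the preceding rows gives the optimal exponent $1/2$ with a few more lines. We also cover priors with known obstacles.
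\end{abstract}

\noindent
{\it Keywords:} Dirichlet prior, random transition matrix, singular values, reward transfer, interlacing

\section{Introduction\label{sec_intro}}
Inverse reinforcement learning \citep{ng2000} infers a reward from the behavior of an expert. Its adversarial version, AIRL \citep{fu2018}, aims at rewards that stay valid when the dynamics change. For an environment with $n=|\mathcal{S}|$ states and transition matrix $\mathbf{P}$, \citet{zhang2024} propose ${\rm rank}(\mathbf{P}-I)=n-1$ as a \emph{transferability condition}, and they ask how robustly it holds for large $n$.

Their main theorem \citep[Theorem 2]{zhang2024} answers this for a matrix $\mathfrak{P}$ drawn from the flat Dirichlet prior: the $n-1$ largest singular values of $\mathfrak{P}-I$ are within $n^{-1/4+\epsilon}$ of $1$, except with probability smaller than any power of $1/n$. The proof controls the row normalizations, symmetrizes the centered matrix, bounds the symmetrization error, and applies a rank inequality for spectral distributions. It also needs eigenvalue rigidity, which it takes from the local law of \citet{knowles2017}. One can shorten the argument by quoting another bound on the norm of a random matrix, but the work then lies in the quoted bound. We therefore ask: \textbf{Does the theorem need any random matrix estimate at all?}

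It does not. A centered Dirichlet row has size about $1/n$ in every direction chosen independently of it. Hence the centered rows have length at most about $n^{-1/2}$, and their pairwise inner products are at most about $n^{-3/2}$. Adding up $n$ inner products and taking a square root gives exactly the rate $n^{-1/4}$. The same one-row estimate, combined with a short lemma on rank-one updates, yields the rate $n^{-1/2}$. Our subject is this spectral theorem. We neither use nor assess the link between the rank condition and disentangled rewards stated in \citep[Theorem 1]{zhang2024}.

Section \ref{sec_related} compares the available proofs, and Section \ref{sec_back} fixes the model and notation. The whole proof of the main theorem is in Section \ref{sec_flat}. Sections \ref{sec_sharp} and \ref{sec_obstacles} go beyond it, to the optimal exponent and to informative priors. Section \ref{sec_conc} concludes.

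\section{Related Work\label{sec_related}}
The flat prior is the Dirichlet Markov ensemble of \citet{chafai2010}. For a wider class of matrices with independent rows, \citet{goldberg2003} showed that the subdominant eigenvalue tends to zero in probability. \citet[Theorem 1.2]{bordenave2012} proved that $\sqrt n\,s_2(\mathfrak{P})\to2$ almost surely, using a uniform law of large numbers for the row sums and the Bai--Yin theorem on the norm. In their Remark 5.2 they compare a shifted random Markov matrix with its mean through Weyl's inequality. For directed Erd\H{o}s--R\'enyi graphs, \citet[Lemma C.1]{vanbelle2026} locate the singular values of $I-\mathbf{P}$ by a comparison of the same kind, with degree concentration and the matrix Bernstein inequality as inputs. This standard comparison is also our first step.

What remains after that step is to bound $\|\mathfrak{P}-\E\mathfrak{P}\|$. The order $n^{-1/2}$ of this norm is known. It follows from the theorem of \citet{adamczak2010} on log-concave ensembles, and, up to a factor $n^{\epsilon}$, it is derived from rigidity inside the proof of \citet{zhang2024}. The textbook covering argument is designed for independent sub-Gaussian entries, so one must first remove the normalization and truncate the exponential weights; see \citet{dai2023} on the subexponential case. Another route adds one row at a time while following a resolvent barrier \citep{batson2012,srivastava2013}.

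In contrast, our proof needs no matrix concentration inequality, net, truncation or resolvent, and it never estimates the row sums. Its ingredients are classical. The independence of a vector of exponentials, once normalized, from its sum is exploited, for example, by \citet{schechtman1990}. Bounding a Gram matrix through pairwise inner products is the coherence argument of sparse recovery \citep{donoho2003}, and \citet[Lemma 4]{zhang2024} themselves apply Gershgorin's theorem to their symmetrization error. Our observation is that this bound, applied directly to the independent centered rows, proves the entire theorem. For the optimal exponent we borrow the row-by-row scheme of \citet{batson2012} and \citet{srivastava2013}. We replace their barrier by the potential $\max_j(\lambda_j+cj)$, which we have not seen used for this purpose.

\section{Backgrounds and Notation\label{sec_back}}
\subsection{Probability Model}
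Let $n\ge2$, and let $x_{ij}$, $1\le i,j\le n$, be independent exponential variables of mean $1$. Put
\begin{align*}
p_{ij}=\frac{x_{ij}}{x_{i1}+\dots+x_{in}},\qquad \mathfrak{P}=(p_{ij}),\qquad W=\mathfrak{P}-I.
\end{align*}
With $\one=(1,\dots,1)^\top$, define
\begin{align*}
\Pi=I-n^{-1}\one\one^\top,\qquad B=\mathfrak{P}-n^{-1}\one\one^\top .
\end{align*}
Thus $\Pi$ is the orthogonal projection onto $\one^\perp$. We write $x_i$, $p_i$, $b_i$ for the $i$-th rows of $(x_{ij})$, $\mathfrak{P}$, $B$, viewed as column vectors. The vectors $b_i=\Pi p_i$ are independent.

\subsection{Notation on Matrices}
Singular values $s_j(\cdot)$, and eigenvalues $\lambda_j(\cdot)$ of symmetric matrices, are listed in decreasing order. The symbol $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices. Following \citet{erdos2013}, $X\prec Y$ means that for all $\epsilon,D>0$ we have $\Prob(X>n^\epsilon Y)\le n^{-D}$ once $n$ is large enough. The quantity to be bounded is
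\begin{align*}
\Delta=\max_{1\le j\le n-1}|s_j(W)-1|.
\end{align*}

We use three textbook inequalities \citep{horn2013}, the last one only for the optimal exponent.
\begin{itemize}
\item[(i)] (Weyl) $|s_j(A)-s_j(A')|\le\|A-A'\|$ for all $n\times n$ matrices $A,A'$.
\item[(ii)] (Gershgorin) $\lambda_1(A)\le\max_i\sum_k|A_{ik}|$ for symmetric $A$.
\item[(iii)] (Interlacing) $\lambda_j(A+yy^\top)\le\lambda_{j-1}(A)$ for symmetric $A$, $y\in\mathbb{R}^n$ and $j\ge2$.
\end{itemize}

\section{Transferability Condition under Dirichlet Priors\label{sec_main}}
\subsection{Uninformative Prior on $\mathfrak{P}$\label{sec_flat}}

\begin{theorem}[{\citealp[Theorem 2]{zhang2024}}]\label{th_main}
The matrix $W=\mathfrak{P}-I$ satisfies:
\begin{enumerate}
\item $s_n(W)=0$;
\item $|s_j(W)-1|\prec n^{-1/4}$, simultaneously for $j=1,\dots,n-1$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof of Theorem \ref{th_main}:}
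\begin{proof}
Statement 1 holds because $W\one=0$. Since $W=B-\Pi$ and $-\Pi$ has singular values $1,\dots,1,0$, Weyl's inequality gives
\begin{align}\label{eq_weyl}
\Delta\le\|B\|.
\end{align}

\emph{One row.} We claim that for every $t>0$ and every vector $v$ independent of $b_i$,
\begin{align}\label{eq_row}
\Prob\Big(|\ip{b_i}{v}|>\frac tn\|v\|\Big)\le3e^{-t/2}.
\end{align}
By conditioning and scaling, we may take $v$ to be a fixed unit vector. Then $a=\Pi v/2$ has $\sum_ja_j=0$ and $\|a\|\le1/2$. Let $\sigma=\sum_jx_{ij}$. In the coordinates $(\sigma,p_i)$, the density of $x_i=\sigma p_i$ is proportional to $\sigma^{n-1}e^{-\sigma}$, so $\sigma$ is independent of $p_i$ and $\E[x_i\,|\,p_i]=np_i$. Therefore $n\ip{b_i}{v}/2=\ip{np_i}{a}=\E[\ip{x_i}{a}\,|\,p_i]$. By Jensen's inequality and the bound $-\log(1-u)\le u+u^2$ for $|u|\le1/2$,
\begin{align*}
\E e^{n\ip{b_i}{v}/2}\le\E e^{\ip{x_i}{a}}=\prod_j\frac1{1-a_j}\le\exp\Big(\sum_j(a_j+a_j^2)\Big)\le e^{1/4}.
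\end{align*}
Markov's inequality for $v$ and $-v$ gives \eqref{eq_row}, as $2e^{1/4}<3$.

\emph{All rows.} For each $i$, apply \eqref{eq_row} with $v$ equal to each coordinate vector and to each $b_k$, $k\ne i$. Outside an event of probability at most $6n^2e^{-t/2}$, all entries of $B$ are at most $t/n$ in absolute value, and
\begin{align*}
\|b_i\|\le tn^{-1/2},\qquad |\ip{b_i}{b_k}|\le\frac tn\|b_k\|\le t^2n^{-3/2}\qquad\text{for all } i\ne k.
\end{align*}
Gershgorin's bound then yields
\begin{align*}
\|B\|^2=\lambda_1(BB^\top)\le\max_i\sum_k|\ip{b_i}{b_k}|\le t^2n^{-1}+t^2n^{-1/2}\le2t^2n^{-1/2}.
\end{align*}
Take $t=n^\epsilon/2$. By \eqref{eq_weyl}, $\Prob(\Delta>n^{\epsilon-1/4})\le6n^2\exp(-n^\epsilon/4)$, which is below any given $n^{-D}$ for large $n$.
\end{proof}

\begin{remark}
The exponent $1/4$ is what one gets by ignoring all cancellation among the entries of the Gram matrix. The original proof gives up this cancellation when it bounds the symmetrization error. That is why the local law can be removed without weakening the conclusion.
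\end{remark}

\subsection{The Optimal Exponent\label{sec_sharp}}
A different choice of test vectors in \eqref{eq_row} recovers the cancellation. Let $H_n=\sum_{j=1}^n1/j\le1+\log n$.

\begin{theorem}\label{th_sharp}
In the same model:
\begin{enumerate}
\item for every $t>0$, we have $\Delta\le\|B\|\le t\sqrt{2H_n/n}$ with probability at least $1-3n^2e^{-t/2}$, and hence $\Delta\prec n^{-1/2}$;
\item the relation $\Delta\prec n^{-\alpha}$ fails for every $\alpha>1/2$.
\end{enumerate}
\end{theorem}

Each statement needs one lemma. Both lemmas are proved in Appendix \ref{sec_proofs}.

\begin{lemma}\label{lem_step}
Let $c>0$, and for symmetric $A$ put $\Phi(A)=\max_{1\le j\le n}\big(\lambda_j(A)+cj\big)$. Let $v_1,\dots,v_n$ be orthonormal with $Av_j=\lambda_j(A)v_j$. If $\sum_j\ip{y}{v_j}^2/j\le c$, then
\begin{align*}
\Phi(A+yy^\top)\le\Phi(A)+c.
\end{align*}
\end{lemma}

\begin{lemma}\label{lem_lower}
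We have $(\E\Delta^2)^{1/2}+(\E\|B\|^4)^{1/2}\ge(2n+2)^{-1/2}$.
\end{lemma}

\noindent\textbf{Proof of Theorem \ref{th_sharp}:}
\begin{proof}
Let $A_0=0$ and $A_k=A_{k-1}+b_kb_k^\top$, so that $A_n=B^\top B$. Choose an ordered orthonormal eigenbasis of $A_{k-1}$ by a fixed measurable rule, such as Gram--Schmidt on the columns of its spectral projections. This basis is independent of $b_k$. By \eqref{eq_row}, outside an event of probability at most $3n^2e^{-t/2}$, every $b_k$ has all its coordinates in the corresponding basis bounded by $t/n$ in absolute value. Lemma \ref{lem_step} then applies at each step with $c=t^2H_n/n^2$, and
\begin{align*}
\|B\|^2=\lambda_1(A_n)\le\Phi(A_n)\le\Phi(0)+nc=2nc=2t^2H_n/n.
\end{align*}
With \eqref{eq_weyl} this is the stated bound, and $t=n^{\epsilon/2}$ gives $\Delta\prec n^{-1/2}$.

For statement 2, note that $\|b_i\|\le\|p_i\|\le1$, so $\Delta\le\|B\|\le\sqrt n$ always. Thus $\|B\|\prec n^{-1/2}$ implies $\E\|B\|^4=o(1/n)$. In the same way, $\Delta\prec n^{-\alpha}$ with $\alpha>1/2$ would imply $\E\Delta^2=o(1/n)$, contradicting Lemma \ref{lem_lower}.
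\end{proof}

\subsection{Informative Prior on $\mathfrak{P}$\label{sec_obstacles}}
\citet[Section 4.2]{zhang2024} also model obstacles, by prescribing zeros in a few rows. Fix $\omega\in(0,1]$ and a set $K$ of $r$ rows. For each $k\in K$, keep the weights $x_{kj}$ on a prescribed set of $m_k\ge\omega n$ columns, set the others to zero, and normalize the row. Leave the remaining rows of $\mathfrak{P}$ unchanged, and call the result $\mathfrak{P}_1$.

\begin{proposition}\label{prop_obstacles}
We have $s_n(\mathfrak{P}_1-I)=0$ and
\begin{align*}
\max_{1\le j\le n-1}|s_j(\mathfrak{P}_1-I)-1|\prec\sqrt{(1+r)/n}.
\end{align*}
In particular, the rate $n^{-1/4}$ persists with obstacles in up to $\sqrt n$ rows.
\end{proposition}

\noindent\textbf{Proof of Proposition \ref{prop_obstacles}:}
\begin{proof}
Again $(\mathfrak{P}_1-I)\one=0$. Apply \eqref{eq_row} with coordinate vectors, in dimensions $n$ and $m_k$. Outside an event of probability at most $6n^2e^{-t/2}$, the entries of $\mathfrak{P}$ and $\mathfrak{P}_1$ in the rows of $K$ all lie in $[0,(1+t)/(\omega n)]$. Bounding the operator norm by the Frobenius norm gives $\|\mathfrak{P}_1-\mathfrak{P}\|\le(1+t)\omega^{-1}\sqrt{r/n}$. Take $t=n^{\epsilon/2}$, and conclude by Weyl's inequality and Theorem \ref{th_sharp}.
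\end{proof}

\section{Conclusion\label{sec_conc}}
Under the flat Dirichlet prior, the robustness of the transferability condition follows from the scalar estimate \eqref{eq_row} applied in $O(n^2)$ directions. The coordinate vectors and the other rows give the theorem of \citet{zhang2024}. The eigenvectors generated by the preceding rows give the optimal exponent.

Two directions remain outside this paper. First, the upper bounds use only the independence of the rows and \eqref{eq_row}, so extending them to another dense prior is a question about a single row. Second, in a maze where each state has only a few neighbors, $\E\mathfrak{P}$ is far from rank one, and a different comparison matrix is needed.

\appendix
\section{Proofs\label{sec_proofs}}
\noindent\textbf{Proof of Lemma \ref{lem_step}:}
\begin{proof}
For $j\ge2$, interlacing gives
\begin{align*}
\lambda_j(A+yy^\top)+cj\le\lambda_{j-1}(A)+c(j-1)+c\le\Phi(A)+c.
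\end{align*}
For $j=1$, let $z=\sum_lz_lv_l$ be a unit vector. By the Cauchy--Schwarz inequality and the hypothesis, $\ip{y}{z}^2\le c\sum_l l z_l^2$. Hence
\begin{align*}
z^\top(A+yy^\top)z\le\sum_l\big(\lambda_l(A)+cl\big)z_l^2\le\Phi(A),
\end{align*}
and so $\lambda_1(A+yy^\top)+c\le\Phi(A)+c$.
\end{proof}

\noindent\textbf{Proof of Lemma \ref{lem_lower}:}
\begin{proof}
As in \citet{vanbelle2026}, we isolate the part of $W^\top W$ that is linear in the noise. With $M=\Pi B+B^\top\Pi$, we have $W^\top W-\Pi=B^\top B-M$. The left side vanishes on $\one$ and has eigenvalues $s_j(W)^2-1$, $j<n$, on $\one^\perp$. Together with \eqref{eq_weyl}, this gives
\begin{align}\label{eq_M}
\|M\|\le\Delta(2+\Delta)+\|B\|^2\le2\Delta+2\|B\|^2.
\end{align}
The rows $b_i$ are independent and centered, with the Dirichlet covariance $\E b_ib_i^\top=\Pi/(n(n+1))$ \citep[Corollary 1.2]{chafai2010}. Since $B\Pi=B$,
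\begin{align*}
\E\Tr M^2=2\,\E\Tr(\Pi BB^\top)+2\,\E\Tr B^2=\frac{2(n-1)^2+2(n-1)}{n(n+1)}=\frac{2(n-1)}{n+1}.
\end{align*}
The matrix $M$ is symmetric and $M\one=0$, so $\Tr M^2\le(n-1)\|M\|^2$. Hence $\E\|M\|^2\ge2/(n+1)$, and Minkowski's inequality applied to \eqref{eq_M} proves the lemma.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Adamczak et~al.(2010)]{adamczak2010}
Adamczak, R., Litvak, A.~E., Pajor, A., and Tomczak-Jaegermann, N. (2010).
Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles.
\emph{Journal of the American Mathematical Society}, 23:535--561.

\bibitem[Batson et~al.(2012)]{batson2012}
Batson, J., Spielman, D.~A., and Srivastava, N. (2012).
Twice-Ramanujan sparsifiers.
\emph{SIAM Journal on Computing}, 41:1704--1721.

\bibitem[Bordenave et~al.(2012)]{bordenave2012}
Bordenave, C., Caputo, P., and Chafa\"i, D. (2012).
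Circular law theorem for random Markov matrices.
\emph{Probability Theory and Related Fields}, 152:751--779. arXiv:0808.1502.

\bibitem[Chafa\"i(2010)]{chafai2010}
Chafa\"i, D. (2010).
The Dirichlet Markov ensemble.
\emph{Journal of Multivariate Analysis}, 101:555--567. arXiv:0709.4678.

\bibitem[Dai et~al.(2023)]{dai2023}
Dai, G., Su, Z., and Wang, H. (2023).
Quantitative estimates of the spectral norm of random matrices with independent columns.
arXiv:2307.03069.

\bibitem[Donoho and Elad(2003)]{donoho2003}
Donoho, D.~L. and Elad, M. (2003).
Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization.
\emph{Proceedings of the National Academy of Sciences}, 100:2197--2202.

\bibitem[Erd\H{o}s et~al.(2013)]{erdos2013}
Erd\H{o}s, L., Knowles, A., and Yau, H.-T. (2013).
Averaging fluctuations in resolvents of random band matrices.
\emph{Annales Henri Poincar\'e}, 14:1837--1926.

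\bibitem[Fu et~al.(2018)]{fu2018}
Fu, J., Luo, K., and Levine, S. (2018).
Learning robust rewards with adversarial inverse reinforcement learning.
In \emph{International Conference on Learning Representations}.

\bibitem[Goldberg and Neumann(2003)]{goldberg2003}
Goldberg, G. and Neumann, M. (2003).
Distribution of subdominant eigenvalues of matrices with random rows.
\emph{SIAM Journal on Matrix Analysis and Applications}, 24:747--761.

\bibitem[Horn and Johnson(2013)]{horn2013}
Horn, R.~A. and Johnson, C.~R. (2013).
\emph{Matrix Analysis}, second edition. Cambridge University Press.

\bibitem[Knowles and Yin(2017)]{knowles2017}
Knowles, A. and Yin, J. (2017).
Anisotropic local laws for random matrices.
\emph{Probability Theory and Related Fields}, 169:257--352.

\bibitem[Ng and Russell(2000)]{ng2000}
Ng, A.~Y. and Russell, S. (2000).
Algorithms for inverse reinforcement learning.
In \emph{International Conference on Machine Learning}.

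\bibitem[Schechtman and Zinn(1990)]{schechtman1990}
Schechtman, G. and Zinn, J. (1990).
On the volume of the intersection of two $L_p^n$ balls.
\emph{Proceedings of the American Mathematical Society}, 110:217--224.

\bibitem[Srivastava and Vershynin(2013)]{srivastava2013}
Srivastava, N. and Vershynin, R. (2013).
Covariance estimation for distributions with $2+\varepsilon$ moments.
\emph{Annals of Probability}, 41:3081--3111.

\bibitem[van Belle and Klimovsky(2026)]{vanbelle2026}
van Belle, T.~M. and Klimovsky, A. (2026).
Hitting times of non-reversible Markov chains via the singular value decomposition.
arXiv:2611.40113.

\bibitem[Zhang et~al.(2024)]{zhang2024}
Zhang, Y., Zhou, W., and Zhou, Y. (2024).
On reward transferability in adversarial inverse reinforcement learning: Insights from random matrix theory.
arXiv:2410.07643.

\end{thebibliography}

\end{document}
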